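\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}

\title{One Deviation Suffices for Pluralistic Alignment Under Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a market of self-interested AI providers serves some user badly, which provider has a reason to do better? Collina, Goel, Roth, and Shi proved that when providers can personalize their models and satisfy Weak Market Alignment, every user nearly attains an aligned benchmark in every Nash equilibrium. Their proof has each provider in the aligned set deviate, and then combines the resulting equilibrium inequalities. We give a short, direct proof that identifies the right provider in advance: the one with the largest stake in moving the user to her benchmark. The argument uses one deviation and one equilibrium inequality, and gives the same bound in the same generality. Their guarantee under the entry of a new user follows without a second calculation.
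\end{abstract}

\section{Introduction}

A company that deploys an AI model may have its own interest in what users do with the model's advice. Users have some protection, because they can consult a competitor. Collina, Goel, Roth, and Shi \cite{CGRS} show that this protection can extend to a whole population with conflicting preferences. Suppose that providers can treat each user differently, that their utilities are roughly additive across users, and that each user's utility is roughly a nonnegative combination of the terms that concern her. Then in equilibrium every user does almost as well as she would with a provider who shared her goals and knew what the providers know in common.

We give a simpler proof of this theorem. Call the change in a provider's term for a given user, when she moves from her current outcome to her benchmark, his \emph{stake}. Up to scaling and error, her own gain from the move is an average of the stakes. So if her gain is large, the largest stake is large. Its owner can collect it by offering her the benchmark, which cannot be possible in equilibrium.

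\subsection{Our model and results}

We work in the personalized game of \cite{CGRS}. Each provider commits to a conversation rule for each user, and each user then picks one provider, converses with him, and acts.

\begin{itemize}
\item We prove the main theorem of \cite{CGRS}, Theorem 3.1 there, from a single unilateral deviation (Theorem~\ref{thm:main}). We keep both error terms and their constants, allow providers to have different information, and assume nothing about providers outside the aligned set. The proof invokes no earlier result.
\item We show that an equilibrium of a market with an added user restricts to an equilibrium of the original market (Theorem~\ref{thm:entry}). This gives Theorem 5.1 of \cite{CGRS}, which is proved there by repeating the main calculation.
\end{itemize}

\subsection{Related Work}

\paragraph{Alignment through Competition.}
The model and both utility guarantees are due to \cite{CGRS}, who extend the single-user Best-AI Selection game of Collina, Goel, Roth, Ryu, and Shi \cite{CGRRS}. The deviation we use, offering a user her benchmark rule, also comes from these papers.

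The only earlier proof of Theorem~\ref{thm:main} that we know is the original one, which is already elementary. Arguing by contradiction, it forms a deviating profile for every provider in the aligned set, extracts an inequality from each profile, rescales and adds these inequalities, and converts the sum into a statement about the user. Our change is to apply user alignment first, where it serves to select the deviator. The weights then appear only in the observation that an average is at most a maximum. The strategic part of the proof concerns one provider and one user, and there are no inequalities from different profiles to combine.

\paragraph{Persuasion and Preference Aggregation.}
The game descends from Bayesian persuasion \cite{KG} and its version with competing senders \cite{GK}. Gradwohl, Hahn, Hoefer, and Smorodinsky \cite{GHHS} also let a receiver choose one sender, and derive receiver-optimal equilibria from the senders' uncertainty about each other's preferences. Our selection step is a quantitative form of a familiar fact, the easy converse to Harsanyi's aggregation theorem \cite{H}: a nonnegative combination of expected utilities cannot rise unless one of them does. The selected provider and the user play the role of a blocking pair in stable matching \cite{GS}.

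\section{Preliminaries}

We recall the model of \cite[Section 2]{CGRS}.

\paragraph{Players and utilities.}
Let $N=\{1,\dots,n\}$ be the users and $K$ a finite set of providers. A common prior governs a state $y$, features $x_i^U$ seen by user $i$, and features $x_j^P$ seen by provider $j$. User $i$ takes an action $a_i$ and receives $u_i^U(a_i,y)\in[0,1]$. Provider $j$ receives $u_j^P(a_{1:n},y)\in[0,1]$.

\paragraph{The game.}
Conversations last $R$ rounds. A \emph{conversation rule} draws a player's next message given that player's features and the transcript so far. A \emph{decision rule} draws a user's action given her features and her final transcript.

\begin{definition}[The Personalized Game]
Simultaneously, each provider commits to one conversation rule per user, which we call his \emph{offer} to her. Each user sees only the offers made to her. Before the state and features are drawn, she selects a provider, a conversation rule, and a decision rule that maximize her expected utility, breaking ties by a fixed rule. The conversations and actions then take place. A profile of offers is a \emph{Nash equilibrium} if no provider can raise his expected utility by changing his own offers.
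\end{definition}

Write $\cI_i(C;j)$ for the distribution of $(a_i,y)$ when user $i$ consults provider $j$ and best responds to his offer $C$.

\paragraph{Benchmark.}
Fix $T\subseteq K$. A \emph{common garbling} is a signal $z$ that each $j\in T$ can generate from $x_j^P$, with the same conditional distribution given $y$. The benchmark of \cite{CGRS} uses rules that read $z$ in place of a provider's features. It is defined through the following property of these rules, which is stated just before Definition 2.11 there and is all that we use about them.

\begin{definition}[Shared Conversation Rule]\label{def:shared}
A rule $C_S$ is \emph{$T$-shared} for user $i$ if every $j\in T$ can deploy it and $\cI_i(C_S;j)$ is the same for all $j\in T$. We call this distribution $\cI_i(C_S)$ and set $u_i^U(C_S)=\E_{\cI_i(C_S)}[u_i^U]$.
\end{definition}

The benchmark rule $C^*_{S,T}(i)$ is user $i$'s favorite shared rule based on a common garbling. The original proof also needs the distribution to be independent of the provider, and Appendix~\ref{app:shared} shows that no proof can do without this property.

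\paragraph{Market alignment.}
The hypothesis on utilities is Definition 2.13 of \cite{CGRS}.

\begin{definition}[$(T,\eps_U,\eps_P)$-Weak Market Alignment]
There are nonnegative functions $F_{j,i}(a_i,y)$, nonnegative weights $\lambda_{j,i}$ and $w_{j,i}$, and constants $c_j^P,c_i^U$ such that, for all actions and states,
\begin{align}
\Big|u_j^P(a_{1:n},y)-\sum_{i\in N}\lambda_{j,i}F_{j,i}(a_i,y)-c_j^P\Big|&\le\eps_P
&&\text{for every } j\in T,\label{eq:provider}\\
\Big|u_i^U(a_i,y)-\sum_{j\in T}w_{j,i}F_{j,i}(a_i,y)-c_i^U\Big|&\le\eps_U
&&\text{for every } i\in N.\label{eq:user}
\end{align}
For every user $i$, the set $T_i=\{j\in T:w_{j,i}>0\}$ is nonempty, and $\lambda_{j,i}>0$ for all $j\in T_i$.
\end{definition}

Nonnegativity and \eqref{eq:provider} make each $\lambda_{j,i}F_{j,i}$ bounded, so all expectations below are finite.

\section{The Personalized Game}

The proof turns on one number, the largest stake. Condition~\eqref{eq:user} bounds the user's shortfall in terms of this stake. Condition~\eqref{eq:provider} shows that its owner could collect all but $2\eps_P$ of it by deviating.

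\begin{theorem}[{\cite[Theorem 3.1]{CGRS}}]\label{thm:main}
Assume $(T,\eps_U,\eps_P)$-Weak Market Alignment for some $T\subseteq K$, and let $\mu_i=\sum_{j\in T_i}w_{j,i}/\lambda_{j,i}$. In every Nash equilibrium of the personalized game among all of $K$, each user $i$ has expected utility at least
\[
u_i^U(C_S)-2\eps_U-2\eps_P\mu_i
\]
for every rule $C_S$ that is $T$-shared for her, and in particular for $C_S=C^*_{S,T}(i)$.
\end{theorem}

\begin{proof}
Fix an equilibrium, a user $i$, and $C_S$. For a function $h(a_i,y)$, let $\Delta h$ be its expectation under $\cI_i(C_S)$ minus its expectation in equilibrium. We must show that $\Delta u_i^U\le 2\eps_U+2\eps_P\mu_i$, so we may assume $\Delta u_i^U>0$.

Let $s_\ell=\lambda_{\ell,i}\,\Delta F_{\ell,i}$ be the stake of provider $\ell\in T_i$, and let $j\in T_i$ have the largest stake. By \eqref{eq:user},
\begin{equation}\label{eq:stake}
\Delta u_i^U\;\le\;2\eps_U+\sum_{\ell\in T_i}\frac{w_{\ell,i}}{\lambda_{\ell,i}}\,s_\ell\;\le\;2\eps_U+\mu_i s_j .
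\end{equation}

Now let $j$ replace his offer to user $i$ by $C_S$, and change nothing else. She takes this offer, since it beats her equilibrium utility and no rival's offer does. Every other user sees the same offers and responds as before. So the $i$-th term of the sum in \eqref{eq:provider} changes by $s_j$ in expectation, the other terms keep their expectations, and $j$ gains at least $s_j-2\eps_P$. In equilibrium this gain cannot be positive. Hence $s_j\le2\eps_P$, and \eqref{eq:stake} gives the claim.
\end{proof}

\section{Robustness to New Users}

Following \cite[Section 5]{CGRS}, form an \emph{augmented game} $G^+$ from a personalized game $G$ by adding a user $n+1$ with arbitrary utility and extending the prior to her features. The original users keep their utilities, and provider $j$ now receives
\[
(1-\beta_j)\,u_j^P(a_{1:n},y)+\beta_j\,f(a_{n+1},y),
\]
where $\beta_j\in(0,1)$ and $f$ is any $[0,1]$-valued function. Although $G^+$ may violate Weak Market Alignment, the newcomer does not affect how a provider ranks his possible offers to the other users.

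\begin{theorem}\label{thm:entry}
In any Nash equilibrium of $G^+$, the offers to the original users form a Nash equilibrium of $G$. Hence, if $G$ satisfies $(T,\eps_U,\eps_P)$-Weak Market Alignment, every original user retains the guarantee of Theorem~\ref{thm:main} in $G^+$.
\end{theorem}

\begin{proof}
The original users respond to given offers in the same way in both games, and changing those offers leaves the distribution of $(a_{n+1},y)$ unchanged. A deviation that gains provider $j$ an amount $\gamma>0$ in $G$ would therefore gain him $(1-\beta_j)\gamma>0$ in $G^+$.
\end{proof}

\appendix
\section{Details about Shared Conversation Rules}\label{app:shared}

This appendix concerns how the benchmark should be read; the proofs above do not use it.

In \cite{CGRS}, the property in Definition~\ref{def:shared} is presented as a consequence of the definition of a common garbling. It does hold when the joint distribution of $(z,x_i^U,y)$ is the same whichever provider generates $z$, and the user's tie-breaking among conversation and decision rules ignores the provider's name. She then faces the same problem with each provider and solves it in the same way. The condition on the joint distribution is automatic if, for example, $x_i^U$ is independent of each $x_j^P$ given $y$.

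In general, matching the distribution of $(z,y)$ is not enough. The property must then be read as a requirement on the benchmark, because the conclusion of the theorem can fail without it.

\begin{proposition}
There is a game satisfying $(K,0,0)$-Weak Market Alignment in which a rule based on a common garbling gives the user utility $1$ whichever provider deploys it, while some Nash equilibrium gives her $2/3$.
\end{proposition}

\begin{proof}
Take one user, two providers, and one round with binary messages. Let $y_1,y_2,r$ be independent uniform bits, with state $y=(y_1,y_2)$. The user sees $r$, and provider $j$ sees $y_j\oplus r$. The user either abstains, or names a coordinate of $y$ and guesses its value. Provider $j$ receives $1/3$ if she abstains, $1$ if she names and correctly guesses $y_{3-j}$, and $0$ otherwise. Her utility is the sum of theirs: $2/3$ for abstaining, $1$ for a correct guess, and $0$ for a wrong one. Weak Market Alignment thus holds exactly, with $F_{j,1}=u_j^P$ and all weights equal to $1$.

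Given $y$, each provider's feature is a uniform bit. So each generates the same common garbling $z$ by taking his own feature. If provider $j$ announces $z$, the user recovers $y_j$ and receives $1$.

Suppose instead that both providers send a constant message. A guess is worth $1/2$, so the user abstains and receives $2/3$, while each provider receives $1/3$. After any deviation by provider $j$, her feature and transcript are still jointly independent of $y_{3-j}$. She therefore never names that coordinate, and he receives at most $1/3$. The constant messages form a Nash equilibrium.
\end{proof}

\end{document}
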